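# The Price of Error-Free Synchronization From Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice holds a uniformly random binary file of length $n$, and Bob holds a copy from which each bit was deleted independently with probability $\beta$. If a vanishing error probability is allowed, synchronization costs $H(X|Y)+o(n)$ bits. This paper studies the expected cost when Bob must never be wrong. We prove that, for every $\beta\in(0,1)$, every such protocol exceeds $H(X|Y)$ by a number of bits linear in $n$, however many rounds it uses. For $\beta>2/3$ it needs $n-o(n)$ bits. We also show that the penalty is $o(\beta)$ per bit as $\beta\to0$: the optimal error-free rate is $\beta\log\frac1\beta+(1.154\ldots)\beta+o(\beta)$. The upper bound comes from a seven-message protocol that takes exponential time.

## I. Introduction

File synchronization lets a party with a damaged copy of a file recover the original through a short conversation. Deletions are a basic case. They also permit certainty: Bob knows that his file is a subsequence of Alice's, so he can rule out candidates instead of merely finding them unlikely.

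Levenshtein showed that Varshamov–Tenengolts codes correct one deletion [2], and Venkataramanan et al. built an interactive protocol from them [3]. For a constant deletion rate $\beta$, Tabatabaei Yazdi and Dolecek obtained a cost of $109\,n\beta\log\frac1\beta$ [4]. Ni, Tauz, Gabrys and Dolecek lowered the coefficient to $28.5$ using multi-deletion codes and a sharper analysis [1]. Such codes continue to improve [6], but the general bound in [1] has coefficient above $6$ for all parameters. An order-optimal randomized scheme for worst-case edits appears in [5].

The stated aim of [1] is error-free synchronization. Its last module, however, is charged according to the capacity of a substitution channel. As in [4], this corresponds to a vanishing error probability. The limit for that criterion is the Slepian–Wolf bound $H(X|Y)$ [7].

Protocols that never err were studied by Orlitsky [9], [10]. They essentially attain $H(X|Y)$ when $(X,Y)$ is uniform on its support, which is not the case for random deletions. The analogous question for memoryless channels concerns the zero-undetected-error capacity [11], [12]. To our knowledge, the best bounds on the error-free cost for random deletions were $H(X|Y)$ from below and the expected logarithm of the number of supersequences of $Y$ from above. For small $\beta$ these differ by about $0.29$ bits per deletion.

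This work shows that neither bound is tight. For uniform files and independent deletions, the contributions are as follows.

- **A lower bound above Slepian–Wolf.** At every deletion rate, the error-free rate is strictly larger than the Slepian–Wolf rate. For $\beta>2/3$ it equals $1$.
- **An explicit gap at small deletion rates.** For small $\beta$, the gap is at least $\beta^{O(\log(1/\beta)/\log\log(1/\beta))}$.
- **The two leading terms of the optimal cost.** As $\beta\to0$, an exponential-time protocol uses $\log\frac1\beta+1.154\ldots+o(1)$ bits per deletion, and no protocol uses fewer.

Section II gives the model and the known bounds. Section III describes the protocol. Section IV states and discusses the results, whose proofs are completed in the Appendix.

## II. Background

Logarithms are binary, and $h$ is the binary entropy function. We write $y\preceq x$ if $y$ is a subsequence of $x$, and $\rho(x)$ for the number of runs of $x$. Alice's file $X$ is uniform on $\{0,1\}^n$. An independent pattern $D$ deletes each bit independently with probability $\beta$, leaving Bob's file $Y$.

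A protocol is a binary communication tree of arbitrary depth. Bob's output depends on $Y$ and the transcript. The protocol is *error-free* if Bob outputs $x$ on every input pair with $y\preceq x$. Random coins do not help, since they can be fixed without raising the expected cost.

Let $C_n$ be the least expected number of bits, counting both directions, of an error-free protocol. Define
$$R_0(\beta)=\limsup_{n\to\infty}\frac{C_n}{n},\qquad R_{\rm SW}(\beta)=\lim_{n\to\infty}\frac{H(X|Y)}n .$$
All our lower bounds also hold for the lower limit of $C_n/n$.

**Theorem 1** (from [8]; see also [7, Remark 3]). *Let $\gamma=\sum_{\ell\ge1}\ell2^{-\ell-1}\log\ell\approx1.2885$. For every $\epsilon>0$, as $\beta\to0$,*
$$R_{\rm SW}(\beta)=\beta\log\tfrac1\beta+(\log 2e-\gamma)\beta+O(\beta^{2-\epsilon}).$$

We also use the fact that a word of length $m-d$ has exactly $\sum_{i\le d}\binom mi\le(m+1)^d$ supersequences of length $m$ [16].

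## III. Error-Free Synchronization Algorithm

The protocol has two modules. Each uses the following standard hashing step.

### A. List Transfer

Suppose Bob has a list $\mathcal L$ of size at most $2^n$ that certainly contains an item known to Alice. He requests a random hash of the item with $\lceil\log|\mathcal L|\rceil+\lceil\log n\rceil$ bits. If exactly one member of $\mathcal L$ matches, he has the item with certainty. Otherwise, which happens with probability at most $1/n$, he requests all of $X$. The expected cost is at most $\mathbb E\log|\mathcal L|+O(\log n)$.

Applying this step to the list of all supersequences of $Y$ gives the baseline bound
$$R_0(\beta)\le h(\beta)=\beta\log\tfrac1\beta+(1.442\ldots)\beta+O(\beta^2)\qquad(\beta\le\tfrac12).\tag{1}$$
This treats all supersequences alike, although a deletion from a run of length $\ell$ is $\ell$ times as likely as a deletion from a run of length one. We split the transfer into two stages that together account for this weight. Layering is used in a similar way in mismatched decoding [15].

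### B. The Signature Module

Fix an integer $\ell_0\ge2$, and put
$$q=3\cdot2^{\ell_0},\qquad m=\lceil\beta^{-0.9}\rceil,\qquad Q=\lceil m^{0.9}\rceil.$$
Choose disjoint intervals $\Gamma_2,\dots,\Gamma_{\ell_0}$ in $\mathbb Z_q\setminus\{0\}$ with $|\Gamma_\ell|=\ell2^{\ell_0+1-\ell}$. They fit because $\sum_{\ell\ge2}\ell2^{1-\ell}=3$. For $\ell>\ell_0$, let $\Gamma_\ell=\{0\}$.

We may assume that $m$ divides $n$, since the parties can append a short shared sample from the same model. Divide $X$ into blocks $X^{(b)}$ of length $m$. For each block, draw a uniformly random function $f_b:\{0,1\}^m\to[Q]$ and uniform elements $g_b(i,\ell)\in\Gamma_\ell$, all independent and shared. The *signature* of a block $x$ with run lengths $r_1,r_2,\dots$ is
$$\sigma_b(x)=\Big(\rho(x),\ \sum_i\sum_{\ell=2}^{r_i}g_b(i,\ell)\bmod q,\ f_b(x)\Big).$$
Lengthening a run to length $\ell$ changes the middle component by an element of $\Gamma_\ell$. Thus likelier types of deletion receive proportionally more signatures.

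Write $\sigma(x)$ for the sequence of block signatures of a file $x$. Alice sends $\rho(X)$ and then transfers $\sigma(X)$ using the list
$$\mathcal L_1=\{\sigma(x'):x'\in\{0,1\}^n,\ Y\preceq x',\ \rho(x')=\rho(X)\}.$$

### C. The Recovery Module

Alice transfers $X$ using the list
$$\mathcal L_2=\{x'\in\{0,1\}^n:Y\preceq x',\ \sigma(x')=\sigma(X)\}.$$
Both lists always contain the correct item, so the protocol is error-free. It uses at most seven messages, including the fallback.

## IV. Analysis and Discussion

The first result holds at every deletion rate.

**Theorem 2.** *For every $\beta\in(0,1)$, we have $R_0(\beta)>R_{\rm SW}(\beta)$. For $\beta\in(2/3,1)$, we have $R_0(\beta)=1$.*

The next two results concern small $\beta$, the regime of [1].

**Theorem 3.** *Let $\Lambda=\log\frac1\beta$. For all sufficiently small $\beta>0$,*
$$R_0(\beta)\ge R_{\rm SW}(\beta)+2^{-5\Lambda^2/\log\Lambda}.$$

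**Theorem 4.** *As $\beta\to0$,*
$$R_0(\beta)=\beta\log\tfrac1\beta+(\log 2e-\gamma)\beta+o(\beta).$$
*The protocol of Section III attains this expansion when $\ell_0\to\infty$ sufficiently slowly.*

With unrestricted computation, the coefficient $28.5$ of [1] can therefore be replaced by $1+(1.154\ldots+o(1))/\Lambda$ while removing all errors, and by nothing smaller. The baseline (1) has $1.442\ldots$ in place of $1.154\ldots$.

The lower bounds rest on one observation. Call a finite random variable $Z$ *safe* if $\Pr(X=x,Z=z)>0$ and $\Pr(Y=y,Z=z)>0$ together imply $y\preceq x$. In particular, any random word with $Y\preceq Z\preceq X$ is safe.

**Lemma 1.** *If $Z$ is safe, then $C_n\ge H(X|Z)$.*

*Proof.* Suppose $(x,y,z)$ and $(x',y',z)$ both have positive probability, and the inputs $(x,y)$ and $(x',y')$ produce the same transcript. By the rectangle property of protocols, $(x',y)$ produces it too. Since $y\preceq x'$, Bob's output on this transcript and $y$ must equal both $x$ and $x'$. So $Z$ and the transcript $\Pi$ determine $X$, and $H(X|Z)\le H(\Pi)\le\mathbb E|\Pi|$. ∎

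Lemma 1 is related to the merging of channel outputs in [12, Proposition II.1] and to the auxiliary-channel converse in [14]. The main work is to find a word between $Y$ and $X$ that says *less* about $X$ than $Y$ does.

For Theorem 2, we restore one symbol to certain long runs of $Y$, which hides their original lengths. This is almost always possible, so it reveals almost nothing. For Theorem 3, we use a short pattern in which adding two symbols destroys almost all embeddings.

Since $R_0\le1$, Theorem 2 implies $R_{\rm SW}(\beta)<1$ for all $\beta<1$. That statement is a theorem of Jeong and Pernice [13], and our proof uses a block-majority alignment test similar to theirs.

## Conclusion

For uniform files and independent deletions, certainty has a positive price per bit at every deletion rate. As $\beta\to0$, that price disappears from the first two terms of the cost. Its exact order, between the bound of Theorem 3 and $o(\beta)$, remains open. We also leave open whether the expansion in Theorem 4 is attainable in polynomial time, and whether $R_0(\beta)=1$ throughout $[1/2,2/3]$.

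## Appendix

Appendix A proves Theorem 2, using a lemma established in Appendix B. Appendix C proves Theorem 3. Appendix D derives Theorem 4 from bounds on the two modules, which are proved in Appendices E and F. Auxiliary symbols are local to the proof of each theorem.

### A. Proof of Theorem 2

**The case $\beta>2/3$.** Cut $X$ greedily into shortest pieces that contain both symbols. Their lengths are independent with mean $3$. A word with $k$ complete pieces contains every word of length at most $k$ as a subsequence.

Fix $\alpha\in(1-\beta,1/3)$. Set $Z=*$ if $X$ has at least $\alpha n$ complete pieces and $|Y|\le\alpha n$, and set $Z=Y$ otherwise. Then $Z$ is safe and $\Pr(Z=*)\to1$. Hence $H(Z)=o(n)$, and Lemma 1 gives $C_n\ge n-o(n)$.

**The strict inequality.** Fix $\beta\in(0,1)$ and use the alphabet $\{\pm1\}$. Extend $X$ and $D$ to infinite i.i.d. sequences. The output $Y^\infty$ is i.i.d. uniform.

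Each output symbol is preceded by a possibly empty deleted word. That word together with the symbol is the symbol's *preimage*. The deleted words are i.i.d. and independent of $Y^\infty$. Each contains no $+1$ with probability
$$\theta=\sum_{j\ge0}(1-\beta)(\beta/2)^j=\frac{1-\beta}{1-\beta/2}<1.$$

Let $r$ be a large integer, fixed before $n\to\infty$. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on $\beta$. Put
$$K=\Big\lceil\frac{4000r}{1-\beta}\Big\rceil,\quad L=64K+1,\quad\lambda=\frac L{1-\beta},\quad a=KL+\lceil K\lambda\rceil.$$
Parse $Y^\infty$ into *phrases*. Phrase $i$ consists of a *marker* of $KL$ arbitrary symbols, a *buffer* of $\lceil K\lambda\rceil$ arbitrary symbols, then $\ell_i\ge0$ symbols $+1$, and finally one $-1$. The phrases with their preimages are i.i.d., and $\Pr(\ell_i=j)=2^{-j-1}$.

Define three indicators:

- $J_i=1$ if $\ell_i\in\{r,r+1\}$.
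- $B_i=1$ if $\ell_i=r$.
- $F_i=1$ if $\ell_i=r$ and none of the deleted words preceding these $r$ symbols contains $+1$.

Thus $\Pr(F_i=1)=2^{-r-1}\theta^r$.

Collect the phrases into consecutive groups of $4^r$. Let $G_i$ be the number of input symbols before the preimage of the group containing phrase $i$. The next lemma says that $X$ carries a noticeable amount of information about $B_i$.

**Lemma 2.** *For large $r$ and every $i$, there is a statistic $\Phi_i$ with $\mathrm{poly}(r)$ possible values such that*
$$I(B_i;\Phi_i\mid J_i=1)\ge1/\mathrm{poly}(r),$$
*uniformly in $i$. It is a function of $G_i$, the $i$th marker, and the first $G_i+2^{7r}$ input symbols.*

Let $N=\lfloor(1-\beta)n/(2(a+2))\rfloor$. Write $B,F,G$ for the vectors indexed by $i\le N$. Let $\mathcal E$ be the event that the preimages of the first $N$ phrases end before position $2n/3$. The mean preimage length of a phrase is $(a+2)/(1-\beta)$, so $\Pr(\mathcal E)\to1$. Below, its failure contributes only $o(n)$ to any entropy, because the variables being described have $2^{O(n)}$ values.

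On $\mathcal E$, obtain $Z^\circ$ from $Y$ by changing $\ell_i$ from $r$ to $r+1$ for all $i\le N$ with $B_i=1$. Obtain $Z$ by making this change only where $B_i=1$ and $F_i=0$. Off $\mathcal E$, set $Z=Z^\circ=Y$. Each change made in $Z$ restores a deleted $+1$, so $Y\preceq Z\preceq X$.

On $\mathcal E$, the pair $(Z^\circ,F)$ determines $Z$, and $Y$ determines $(Z^\circ,B)$. Therefore
$$\begin{aligned}H(X|Z)&\ge H(X|Z^\circ)-H(F)-o(n)\\&\ge H(X|Y)+I(X;B\mid Z^\circ)-H(F)-o(n).\end{aligned}\tag{2}$$

Apply the changes defining $Z^\circ$ to $Y^\infty$. Given the resulting infinite word, $B$ has conditional entropy $\sum_iH(B_i|J_i)$. On $\mathcal E$, the word $Z^\circ$ is a prefix of it, specified by $O(\log n)$ bits. Hence
$$H(B|Z^\circ)\ge\sum_iH(B_i|J_i)-o(n).$$
On $\mathcal E$ and for large $n$, the triple $(X,Z^\circ,G)$ determines every $J_i$ and $\Phi_i$. Hence
$$H(B|X,Z^\circ)\le H(G)+\sum_iH(B_i|J_i,\Phi_i)+o(n).$$

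The preimage length of a group has mean $4^r\mathrm{poly}(r)$, and so has entropy $O(r)$. Thus $H(G)\le O(r4^{-r})N+o(n)$. Also $H(F)\le Nh(2^{-r-1}\theta^r)$. Substituting into (2) and applying Lemma 2 gives
$$H(X|Z)-H(X|Y)\ge N2^{-r}\Big(\frac1{\mathrm{poly}(r)}-O(r2^{-r})-O(r\theta^r)\Big)-o(n).$$
The bracket is positive for large $r$, and $N$ is linear in $n$. Lemma 1 completes the proof. ∎

### B. Proof of Lemma 2

Drop the index $i$. The process starts afresh at the beginning of each group, so assume $G=0$. Let $\tau$ be the number of input symbols before the preimage of the phrase. We first estimate $\tau$ and then sum the input symbols that follow the estimate.

Split the marker into $K$ parts of length $L$, with majority signs $s_1,\dots,s_K$. Let $\mu$ be the correlation between $s_k$ and any one symbol of part $k$. A sum $S$ of $L$ random signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{L/3}$, so $\mu\ge(3L)^{-1/2}$. Define
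$$T(p)=\sum_{k=1}^Ks_k\sum_{(k-1)\lambda<t\le k\lambda}X_{p+t}.$$
Say that $p$ *passes* if $T(p)\ge\mu KL/8$.

**The true position passes with noticeable probability.** The $j$th marker symbol comes from position $\tau+t_j$. Here $t_j$ has mean $j/(1-\beta)$ and variance at most $KL/(1-\beta)^2\le\lambda^2/64$.

Part $k$ has at least $L/3$ indices $j\in[(k-\frac34)L,(k-\frac14)L]$. By Chebyshev's inequality, each of them satisfies $(k-1)\lambda<t_j\le k\lambda$ with probability at least $3/4$. Given the deletion pattern after $\tau$, a term $s_kX_{\tau+t}$ has mean $\mu$ if that input symbol belongs to part $k$, and mean zero otherwise. Thus $\mathbb ET(\tau)\ge\mu KL/4$. Since $T\le K\lambda$,
$$\Pr(\tau\text{ passes})\ge\pi:=\mu(1-\beta)/8\ge1/\mathrm{poly}(r).$$

**Remote positions rarely pass.** Call $p$ *remote* if the window $(p,p+K\lambda]$ misses the preimage of the marker. The marker is independent of $\tau$ and the input up to $\tau$, and the input after its preimage is fresh. Applying Hoeffding's inequality separately to windows before and after that preimage gives
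$$\Pr(p\text{ is remote and passes})\le2e^{-(\mu KL/8)^2/(2K\lambda)}\le2e^{-(1-\beta)K/384}\le2^{-9r}.$$
So some remote $p\in[0,2^{6r})$ passes with probability at most $2^{-3r}$. Markov's inequality also gives $\Pr(\tau\ge2^{6r})\le2^{-3r}$ for large $r$.

**The statistic.** Let $\hat p$ be the first passing position in $[0,2^{6r})$. Put
$$W=\Big\lceil K\lambda+\frac{4(a+r+1)}{(1-\beta)\pi}\Big\rceil,\qquad\Phi=\sum_{t=1}^WX_{\hat p+t},$$
with $\Phi=0$ if no position passes. Let $\mathcal A$ be the event that $\hat p$ exists and is not remote. Then $\Pr(\mathcal A)\ge\pi-2^{1-3r}$.

Let $\mathcal F$ be the history of the input and the deletions through the end of the buffer. Any test window that starts by the end of the marker's preimage ends within this history. So $\mathcal A$, and $\hat p$ on $\mathcal A$, are determined by $\mathcal F$. The length $\ell$ is independent of $\mathcal F$ and the later deletion pattern.

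On $\mathcal A$, let $q_j$ be the probability, given $\mathcal F$, that the $j$th output symbol after the buffer comes from a position at most $\hat p+W$. Given $\ell=j$, the only later input symbols with nonzero mean are the $j$ symbols $+1$ and the final $-1$. Their expected contribution to $\Phi$ is $q_1+\dots+q_j-q_{j+1}$. Hence, on $\mathcal A$,
$$\mathbb E[\Phi|\mathcal F,\ell=r+1]-\mathbb E[\Phi|\mathcal F,\ell=r]=2q_{r+1}-q_{r+2}\ge q_{r+1}.$$

On $\mathcal A$ we have $\hat p\ge\tau-K\lambda$. The $(r+1)$th output symbol after the buffer has mean offset $(a+r+1)/(1-\beta)$ from $\tau$. Markov's inequality gives
$$\mathbb E[1_{\mathcal A}q_{r+1}]\ge\Pr(\mathcal A)-\pi/4\ge\pi/2.$$

Off $\mathcal A$, we have $\Phi=0$ unless a remote position passes. Conditioning on $\ell=r$ or $\ell=r+1$ multiplies that probability by at most $2^{r+2}$. Thus, for large $r$,
$$\mathbb E[\Phi|\ell=r+1]-\mathbb E[\Phi|\ell=r]\ge\pi/2-2W2^{2-2r}\ge\pi/4.$$
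Since $|\Phi|\le W$, these two conditional laws have total variation distance at least $\pi/(8W)$. Given $J=1$, they have weights $1/3$ and $2/3$. Pinsker's inequality proves the lemma. ∎

### C. Proof of Theorem 3

The following fact is used here and in Appendix F.

**Lemma 3.** *Let $\varphi$ be a fixed, strictly increasing map from a set of positions of $X$ to positions of $X$. If it moves $\nu$ positions, then $\Pr(X_i=X_{\varphi(i)}\text{ for all }i)=2^{-\nu}$.*

*Proof.* Consider the $\nu$ edges $i\to\varphi(i)$ with $\varphi(i)\ne i$. All in-degrees and out-degrees are at most one, so a cycle would be a periodic orbit of $\varphi$. An increasing map has no periodic orbits other than fixed points. The edges therefore form a forest, and the equations are independent. ∎

In this subsection, $o(1)$ and $o(p)$ refer to $\beta\to0$. Terms $O_\beta(\log n)$ are omitted from entropy bounds.

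**The pattern.** Let $t=\lceil2\Lambda/\log\Lambda\rceil$, and define
$$v=0^{t-1}1^{t-1}0^{t-2}1^{t-2}\cdots01,\qquad u=0^t1^tv,\qquad v^+=01v.$$
Then $v\preceq v^+\preceq u$. Deleting one symbol from every run of $u$ gives $v$, and this can be done in $(t!)^2$ ways. In contrast, $v^+$ and $u$ have the same number of runs, so an embedding of $v^+$ in $u$ maps each run into the corresponding run. There are exactly $t^2$ such embeddings.

Put $w=t^3$ and $m=2w+|u|$. Divide $X$ into $N=\lfloor n/m\rfloor$ blocks of length $m$ and a remainder. A block is *special* if it has the form $cuc'$ with $|c|=|c'|=w$, and $D$ deletes one symbol from each run of $u$ and nothing else in the block. This has probability
$$p=2^{-t(t+1)}(t!)^2\beta^{2t}(1-\beta)^{m-2t}=2^{-(4+o(1))\Lambda^2/\log\Lambda}.$$

*Switch* each special block independently with probability $1/4$. Switching replaces its deletion pattern by a fixed one that acts inside $u$ and produces $cv^+c'$. Let $Z$ be the resulting output, so that $Y\preceq Z\preceq X$. The chain rule gives
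$$H(X|Z)-H(X|Y)=H(Z|X,Y)-\big(H(Z)-H(Y)\big)-H(Y|X,Z).\tag{3}$$

**The first two terms.** The words $v$ and $v^+$ begin with $00$ and $01$. Given $(X,D)$, the switches can therefore be read from $Z$ from left to right. So
$$H(Z|X,Y)\ge H(Z|X,D)=h(1/4)pN>0.8\,pN.$$
Also $H(Y)\ge\mathbb E|Y|$ and $H(Z)\le\mathbb E|Z|+\log(n+1)$. Each switch adds two symbols, so $H(Z)-H(Y)\le pN/2$.

**The last term.** We show that $X$ and $Z$ almost reveal the switches. Form groups of $S=\lceil p^{-2}\rceil$ blocks, and let $G$ list the lengths of their outputs in $Z$. Then $H(G)\le\lceil N/S\rceil\log(Sm+1)$, which contributes $o(p)N$.

A *candidate* is a block of the form $cuc'$ together with an occurrence of $cv^+c'$ in the output of its group. The triple $(X,Z,G)$ determines all candidates. A candidate is *true* if its block was switched and the occurrence is that block's output. Otherwise it is *false*. Knowing which candidates are true recovers $Y$ from $Z$.

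Let $M=2w+|v^+|$, and let $i_1<\dots<i_M$ be the input positions that supply the occurrence. Call the candidate *anchored* if there are $k,k'\in[w]$ such that $i_k$ is the $k$th position of $c$ in the block, and $i_{M-w+k'}$ is the $k'$th position of $c'$.

*Unanchored candidates.* Fix $D$, the block, and one of the at most $Sm$ values of $i_1$. Only blocks whose deletion pattern has the special form can be switched. Each of them outputs at least $M-2$ symbols, switched or not. So the status of the first three such blocks ending at or after $i_1$ determines $(i_1,\dots,i_M)$. This leaves at most eight possible tuples, and this set of tuples does not depend on $X$.

For an unanchored tuple, matching $c$ or matching $c'$ involves no fixed position. By Lemma 3, the match has probability at most $2^{-w}$. The expected number of unanchored candidates is thus at most $8Sm2^{-w}N=o(p)N$, because $w/\log(1/p)\to\infty$.

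*Anchored false candidates.* An anchored candidate in a switched block is true, so consider an unswitched block. Fix one of the $w^2$ pairs $(k,k')$, which determines the occurrence. Strictly between the two anchors, the input is $c_1uc_2$, where $c_1$ is a suffix of $c$ and $c_2$ is a prefix of $c'$. The pattern $D$ must turn this into $c_1v^+c_2$, using $2t-2$ deletions.

In any such embedding, the lengths of $c_1$ and $c_2$ force $v^+$ to lie inside $u$. This gives $t^2$ choices. The last symbol of $v^+$ maps to the last symbol of $u$, so the embedding of $c_2$ is unique. The word $c_1$ embeds in $c_10^j$ for some $j<t$ determined by the choice.

For $j\ge1$, at most $\binom{i+j-1}{i}$ increasing maps displace exactly the last $i$ symbols of $c_1$. Revealing the uniform word $c_1$ from right to left shows that each map is an embedding with probability $2^{-i}$. The expected number of embeddings of $c_1$ is therefore at most $\sum_i\binom{i+j-1}{i}2^{-i}=2^j$. This bound also holds for $j=0$.

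The expected number of anchored false candidates is thus at most
$$Nw^2\,2^{-|u|}\beta^{2t-2}\,t^22^t=pN\cdot\frac{w^2t^22^t}{(t!)^2\beta^2(1-\beta)^{m-2t}}=o(p)N.$$
The last step uses $\log t!=(2+o(1))\Lambda$, $\ t=o(\Lambda)$ and $\beta m\to0$.

Let $A=pN/4$ and $A'=o(p)N$ be the expected numbers of true and false candidates. By subadditivity of entropy and concavity of $h$, the labels of the candidates have conditional entropy at most $(A+A')\,h\big(A'/(A+A')\big)=o(p)N$. Adding $H(G)$ gives $H(Y|X,Z)=o(p)N$.

By (3) and Lemma 1, for small $\beta$,
$$R_0(\beta)-R_{\rm SW}(\beta)\ge\frac p{4m}\ge2^{-5\Lambda^2/\log\Lambda}.\qquad∎$$

### D. Proof of Theorem 4

We return to the notation of Section III. From here on, $o(\cdot)$ refers to $\beta\to0$ with $\ell_0$ fixed, uniformly in $n$.

**Lemma 4.** $\ \mathbb E\log|\mathcal L_1|\le\beta n\Big(\log\dfrac{eqQ}{\beta m}+h(\tfrac14)+o(1)\Big)+O(1).$

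**Lemma 5.** $\ \mathbb E\log|\mathcal L_2|\le\beta n\Big(\log\dfrac{2m}{qQ}-h(\tfrac14)-\gamma+O(\ell_0^22^{-\ell_0})+o(1)\Big).$

The protocol costs at most the sum of these bounds plus $O(\log n)$. Hence
$$R_0(\beta)\le\beta\Big(\log\frac{2e}\beta-\gamma+O(\ell_0^22^{-\ell_0})+o(1)\Big).$$
Since $\ell_0$ is arbitrary, the upper bound follows. The lower bound follows from Lemma 1 with $Z=Y$, together with Theorem 1. ∎

### E. Number of Bits Transmitted in the Signature Module

We prove Lemma 4. Let $k=n-|Y|$. An embedding of $Y$ in a file $x'$ cuts $Y$ into consecutive pieces $y'_b$, one for each block. The *deficits* $d'_b=m-|y'_b|$ sum to $k$ and determine the pieces. Given the pieces, we count the possible signatures of a block.

- If $d'_b=0$, there is one.
- If $d'_b=1$, the insertion adds zero, one or two runs. These cases give at most $qQ$, $2$ and $qQ$ signatures respectively. Call the last case a *split*.
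- If $d'_b=d\ge2$, there are at most $(2d+1)qQ$.

A split adds two runs to the whole file, and no insertion removes runs. A file with $\rho(x')=\rho(X)$ therefore has at most $s=(\rho(X)-\rho(Y))/2$ splits.

Give each split weight $1/3$ and each unit of deficit weight $z\in(0,1)$. Every configuration being counted has weight at least $3^{-s}z^k$, so
$$|\mathcal L_1|\le3^sz^{-k}\Big(1+z\big(\tfrac43qQ+2\big)+qQ\sum_{d\ge2}(2d+1)z^d\Big)^{n/m}.$$
Take $z=3\beta m/(4qQ)$. The bracket is then $1+(1+o(1))\beta m$. We have $\mathbb Ek=\beta n$ and $\mathbb Es\le\beta n/4+O(1)$. Taking logarithms and expectations, and using $\frac14\log3+\log\frac43=h(\frac14)$, proves the lemma. ∎

### F. Number of Bits Transmitted in the Recovery Module

We prove Lemma 5. Let $y_b$ and $d_b$ be the true output and the true number of deletions of block $b$. Define
$$A_b=\big|\{x\in\{0,1\}^m:y_b\preceq x,\ \sigma_b(x)=\sigma_b(X^{(b)})\}\big|\ge1.$$
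We first estimate $A_b$. We then show that wrong ways of cutting $Y$ add little to the list.

#### 1) A single block

If $d_b=0$, then $A_b=1$. In general $A_b\le(m+1)^{d_b}$, so the event $d_b\ge2$ contributes $O(\beta^2m^2\log m)=o(\beta m)$ to $\mathbb E\log A_b$.

Condition on $d_b=1$. Then $y_b$ is uniform. Let $\ell$ be the length of the run of $X^{(b)}$ containing the deleted bit. As $m\to\infty$, $\Pr(\ell=j)\to j2^{-j-1}$.

The word $y_b$ has $m$ supersequences other than $X^{(b)}$. Let $\kappa\le1$ be the expected fraction of them, over the choice of $g_b$, that agree with $X^{(b)}$ in the first two signature components. Averaging over $f_b$ and $g_b$ gives $A_b$ the mean $1+\kappa m/Q$.

*Case $2\le\ell\le\ell_0$.* The block is obtained from $y_b$ by lengthening some run $i$ to length $\ell$. A competitor with the same number of runs lengthens another run $i'$ to some length $\ell'$. Agreement requires $g_b(i,\ell)=g_b(i',\ell')$. This has probability $1/|\Gamma_\ell|$ if $\ell'=\ell$, and zero otherwise. The number of runs of length $\ell-1$ in $y_b$, divided by $m$, tends to $2^{-\ell}$ in probability. So, in probability,
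$$\kappa\to\frac{2^{-\ell}}{|\Gamma_\ell|}=\frac3{2q\ell}.$$

*Case $\ell=1$.* With probability tending to one, all of the following hold:

- The block is a split of $y_b$.
- There are $(\frac12+o(1))m$ possible splits.
- Every substring of $y_b$ of length at least $\sqrt m$ contains at least $m^{1/4}$ disjoint copies of $01011$.

Consider two splits at distance more than $\sqrt m$. A copy of $01011$ between them gives a run of $y_b$ of length one, with some index $i$, such that run $i+2$ has length at least two. The left split raises these indices by two, and the right split leaves them unchanged. So run $i+2$ has length one in the first word and length at least two in the second.

The difference of the middle signature components therefore contains at least $m^{1/4}$ independent terms $\pm g_b(\cdot,2)$, which are also independent of its other terms. Since $\Gamma_2$ contains consecutive residues, every nontrivial Fourier coefficient of such a term has modulus below one. As $q$ is fixed, the difference tends to the uniform distribution on $\mathbb Z_q$, uniformly over these pairs of splits. Only $O(\sqrt m)$ splits lie within distance $\sqrt m$ of the true one. Thus $\kappa\to1/(2q)$ in probability.

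For $\ell>\ell_0$ we use $\kappa\le1$. The variable $\log(Q/m+\kappa)$ is bounded above, and $Q/m\to0$. Jensen's inequality and the two limits give
$$\begin{aligned}\mathbb E[\log A_b\mid d_b=1]&\le\log\frac mQ+\frac14\log\frac1{2q}+\sum_{\ell=2}^{\ell_0}\ell2^{-\ell-1}\log\frac3{2q\ell}+o(1)\\&=\log\frac{2m}{qQ}-h(\tfrac14)-\gamma+O(\ell_0^22^{-\ell_0})+o(1).\end{aligned}$$
Since $\Pr(d_b=1)\le\beta m$, the sum $\sum_b\mathbb E\log A_b$ satisfies the bound in Lemma 5.

#### 2) All ways of cutting $Y$

Consider a vector of deficits $d'$ with sum $k$. Call a block *displaced* if either endpoint of its piece $y'_b$ in $Y$ differs from the corresponding endpoint of $y_b$. Every displaced block has a displaced neighbor.

Let $W_b$ count the length-$m$ supersequences of $y'_b$ whose $f_b$-value is $f_b(X^{(b)})$. Since $A_b\ge1$,
$$|\mathcal L_2|\le U\prod_bA_b,\qquad U=\sum_{d'}\ \prod_{b\text{ displaced}}W_b.$$
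It remains to show that $\mathbb E\log U=o(\beta)n$.

Condition on $D$ and fix $d'$. Averaging over the independent functions $f_b$ replaces each $W_b$ by at most
$$(m+1)^{d'_b}/Q+\mathbf 1[y'_b\preceq X^{(b)}].$$
Bound the indicator by one if $d'_b\ge1$. If $d'_b=0$, it equates each symbol of the block with the input symbol that supplies the corresponding symbol of $y'_b$. These equations come from a single increasing map, across all such blocks. By Lemma 3, the indicators are independent given $D$.

Call a block *regular* if it has no deletion, or if it has one deletion with at least $\log m$ symbols of the block on each side. Consider a displaced regular block with $d'_b=0$. If $d_b=0$, the map fixes none of its positions. If $d_b=1$, it fixes positions on at most one side of the deletion. In both cases the indicator has mean at most $1/m$.

Put $z=1/(2m+2)$. The differences $d'_b-d_b$ over displaced blocks sum to zero, so we may multiply each factor by $z^{d'_b-d_b}$. Summing freely over the deficits of the displaced blocks gives
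$$\mathbb E[U|D]\le\sum_{\mathcal S}\prod_{b\in\mathcal S}\omega_b,\qquad\omega_b=\begin{cases}4z^{-d_b}/Q,&b\text{ regular},\\4z^{-d_b},&\text{otherwise},\end{cases}$$
where $\mathcal S$ ranges over sets of blocks with no isolated member. For regular blocks we used $2/Q+2z+1/m\le4/Q$.

Call a block *clean* if $d_b=0$. Call it *good* if it is regular, has one deletion, and has only clean neighbors. Call every other block *bad*.

In each product, move a factor $Q^{-1/3}$ from each clean block of $\mathcal S$ to each of its good neighbors in $\mathcal S$. Every good block of $\mathcal S$ receives at least one factor, and every clean block gives up at most two. Dropping the restriction on $\mathcal S$ now gives
$$\mathbb E[U|D]\le\prod_{\rm clean}\big(1+4Q^{-1/3}\big)\prod_{\rm good}\big(1+8(m+1)Q^{-4/3}\big)\prod_{\rm bad}\big(1+4z^{-d_b}\big).$$

The expected number of good blocks is at most $\beta n$. A deletion lies in a bad block only if it is within $O(\log m)$ of a block boundary, or another deletion occurs in the same or an adjacent block. So the expected number of deletions in bad blocks is $O(\beta m+m^{-1}\log m)\,\beta n$. Jensen's inequality yields
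$$\mathbb E\log U\le O(m^{-1.3})\,n+O(m^{-0.2})\,\beta n+O\big((\beta m+m^{-1}\log m)\log m\big)\,\beta n.$$
Because $m=\lceil\beta^{-0.9}\rceil$, each term is $o(\beta)n$. This proves Lemma 5. ∎
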